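# On the Optimal Flatness Bound of Mini-Batch Sharpness-Aware Minimization: A One-Step Analysis with Tight Hyperparameter Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-Aware Minimization (SAM) favors flat minima. Deng and Pang (2026) quantified this preference by the cubic bound $\lambda_{\max}^3\le b\Gamma/(2\rho\eta^2)$, derived from an approximate noise model. Here $\lambda_{\max}$ is the top Hessian eigenvalue, $b$ the batch size, $\eta$ the learning rate, $\rho$ the radius, and $\Gamma$ a bound on the expected gradient norm. We determine the optimal bound for the exact update, in which one mini-batch supplies both the normalized ascent step and the descent step. For $\eta\lambda_{\max}\le2$, and under a quantitative form of the usual decoupling assumption, we prove
$$\lambda_{\max}\le C\,b^{1/4}\sqrt{\Gamma/(\eta\rho)}.$$
This tightens the cubic inequality by a factor of order $\sqrt b/(\eta\lambda_{\max})$. For Gaussian features the constant is explicit, and the result is strictly stronger than the cubic bound for every $b\ge32$. An explicit family of interpolation problems shows that the dependence on all four quantities is optimal. The proof uses a single step of SAM, so it extends to momentum, adaptive radii and, with an explicit error term, nonlinear networks.

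## 1 Introduction

SAM (Foret et al. 2021) evaluates each gradient after an ascent step of length $\rho$, and it usually reaches flatter solutions than SGD. A basic question is how sharp a minimum can be if SAM maintains a small gradient near it. Deng and Pang (2026) gave the answer
$$\lambda_{\max}^3\le \frac{b\Gamma}{2\rho\eta^2}\tag{1}$$
for linearly stable interpolating minima. Their result leaves two gaps:

- It rests on an approximate noise covariance, expressed through the full Hessian and the full gradient norm. The algorithm uses their mini-batch versions, which are random and correlated.
- It has no matching example, so the correct powers of $b$, $\eta$ and $\rho$ are unknown.

We close both gaps by studying the size of a single step. Because the ascent is normalized, SAM changes the full gradient by at least a multiple of $\eta\rho\lambda_{\max}^2/\sqrt b$ in expectation, however close it is to the minimum. The gradient norm therefore cannot stay below this level.

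Our contributions are as follows:

- We prove $\lambda_{\max}^4\le Cb\Gamma^2/(\eta\rho)^2$ for the exact update (Theorem 1), with an explicit constant for Gaussian features (Theorem 2). We do not assume that the full gradient is negligible.
- We show that this bound is optimal up to a constant factor (Theorem 3).
- We extend it to SAM variants, other scalar losses and nonlinear networks (Section 3.3).

## 2 Related Works

### 2.1 SAM and flat minima

Keskar et al. (2017) linked large batches to sharp minima. Wu, Wang and Su (2022) bounded the sharpness of minima that are stable for SGD, using the alignment between gradient noise and curvature. This alignment is suggested by the decoupling approximation of Mori et al. (2022), and Wang and Wu (2023) studied it along individual directions. Our Definition 1 adapts these ideas. Wen, Ma and Li (2023) identified the sharpness measures reduced by full-batch and single-sample SAM for small $\eta$ and $\rho$.

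### 2.2 Understanding SAM

Stability analyses of stochastic SAM usually remove the normalization or freeze it at a constant (Behdin et al. 2023; Chang and Khanna 2025). For unnormalized SAM with independent ascent and descent batches, Zhou et al. (2025) proved $\|H\|_F^2(1+\rho^2\gamma\|H\|_F^2/b)\le b/(\eta^2\gamma)$, where $\gamma$ is an alignment constant. Formally replacing $\rho$ by $\rho/\Gamma$ would give $\lambda_{\max}^2=O(b\Gamma/(\eta\rho))$, which is weaker than our bound by a factor $\sqrt b$.

Normalized SAM is known not to converge exactly (Si and Yun 2023; Adly and Le 2026). On quadratics, full-batch SAM approaches a two-cycle (Bartlett, Long and Bousquet 2023). Its edge of stability is $\eta\lambda_{\max}(1+\rho\lambda_{\max}/\|\nabla\mathcal L\|)=2$ (Long and Bartlett 2024). The scale $\sqrt{\Gamma/(\eta\rho)}$ is due to these full-batch works. We prove a mini-batch bound at this scale and show that the additional factor $b^{1/4}$ is necessary.

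## 3 Theoretical Evidence

### 3.1 Background and Preliminaries

**Notation and Setup.** We consider scalar outputs and the squared loss. Sample $i$ has residual $r_i(w)$, loss $\ell_i=r_i^2/2$ and feature $a_i=\nabla r_i(w)$. Samples are drawn independently, either uniformly from a training set or from a population. For a random sample $(a,r)$ at the point $w$, put
$$G=\mathbb E[aa^\top],\qquad g=\mathbb E[ra]=\nabla\mathcal L(w),\qquad \sigma^2=\mathbb E r^2 .$$
Let $\lambda=\lambda_{\max}(G)>0$, let $v$ be a corresponding unit eigenvector, and define
$$\alpha=v^\top a,\qquad \theta=1-\frac1b,\qquad q=\theta\lambda+\frac{\|a\|^2}{b},\qquad \Lambda=\mathbb Eq=\lambda+\frac{\operatorname{Tr}G-\lambda}{b}\ge\lambda .$$
We write $\|\cdot\|$ for Euclidean and operator norms, and $\|X\|_k=(\mathbb E|X|^k)^{1/k}$ for scalar random variables.

**Sharpness-Aware Minimization.** For a batch $B$ of size $b$, let
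$$g_B=\frac1b\sum_{i\in B}r_ia_i,\qquad G_B=\frac1b\sum_{i\in B}a_ia_i^\top,\qquad u=\frac{g_B}{\|g_B\|},\qquad D=g_B+\rho G_Bu,$$
with $u=0$ if $g_B=0$. One step of SAM is $w^+=w-\eta\nabla\mathcal L_B(w+\rho u)$.

In the *linearized model* around an interpolating minimum $w^*=0$, the features are fixed, $r=a^\top w$, and $G$ is the Hessian $H$. In this model $w^+=w-\eta D$ exactly.

**Assumption 1.** $\mathbb E\|\nabla\mathcal L(w_t)\|\le\Gamma<\infty$ for all $t$.

This is the gradient assumption behind (1). That bound also assumes that losses and features are nearly decoupled, which we make quantitative as follows.

**Definition 1** (Decoupled point). Let $0<\mu\le1\le K$. A point $w$ with $\sigma>0$ is *$(\mu,K)$-decoupled* if

1. $\mathbb E[q\,r^2\alpha^2]\ge\mu\,\Lambda\sigma^2\lambda$;
2. $\|r\|_8\le K\sigma$, $\ \big\|\|a\|\big\|_8\le K\sqrt{\operatorname{Tr}G}$, and $\|y^\top a\|_8\le K\sqrt\lambda$ for all unit vectors $y$.

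The first condition compares the mean of a product with the product of the means. It follows from the directional alignment $\mathbb E[r^2\alpha^2]\ge\mu_0\sigma^2\lambda$ in either of two situations. If $\|a\|^2\ge\nu\operatorname{Tr}G$ for all samples, it holds with $\mu=\nu\mu_0$. If $b\ge2$ and $\operatorname{Tr}G\le b\lambda$, it holds with $\mu=\mu_0/3$.

The second condition is a tail bound that Deng and Pang do not state. We use it because $\Gamma$ controls only a first moment.

Some coupling assumption is unavoidable. With two orthogonal features and $w_0$ parallel to the shorter one, the trajectory does not depend on $\lambda$.

**Remark.** We do not assume linear stability in the sense $\mathbb E\mathcal L(w_t)\le C\mathcal L(w_0)$ near $w^*$, because the exact update never satisfies it. From $w_0=\delta v$ with $\delta>0$ we get $v^\top G_Bu=\|G_Bv\|\ge v^\top G_Bv$. Hence $\mathbb E[v^\top w_1]\le\delta-\eta\rho\lambda$, and $\mathbb E\mathcal L(w_1)/\mathcal L(w_0)\to\infty$ as $\delta\to0$.

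### 3.2 Flatness bias of SAM

The following lemma replaces the approximate noise covariance by an inequality for the exact direction $D$. Its proof and those of Theorems 1–3 are in the supplementary material.

**Lemma 1** (Size of one SAM step). There is $c=c(\mu,K)>0$, with $1/c$ polynomial in $K$ and $1/\mu$, such that at every $(\mu,K)$-decoupled point, for all $b\ge1$ and $\rho>0$,
$$\mathbb E\|GD\|+\lambda\|g\|\ \ge\ c\,\rho\sqrt{\lambda^3\Lambda/b}.$$

**Theorem 1** (Sharpness bound for mini-batch SAM). Consider the linearized model with $\eta\lambda\le2$ under Assumption 1. Suppose that, for some $t$, the iterate $w_t$ is $(\mu,K)$-decoupled with probability at least $1/2$. Then
$$\lambda^4\ \le\ \lambda^3\Big(\lambda+\frac{\operatorname{Tr}H-\lambda}{b}\Big)\ \le\ \frac{64}{c^2}\cdot\frac{b\,\Gamma^2}{\eta^2\rho^2}.\tag{2}$$
Assumption 1 is needed only at steps $t$ and $t+1$.

**Remark.** Inequality (2) implies
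$$\lambda^3\le\frac{16}{c}\cdot\frac{\eta\lambda}{\sqrt b}\cdot\frac{b\Gamma}{2\rho\eta^2}.$$
The gain over (1) is thus unbounded both as the batch grows and as $\eta\lambda$ decreases. Inequality (2) also constrains the trace.

The constant in (2) is large. For Gaussian features, a separate argument gives a small constant and needs neither Definition 1 nor a restriction on $\eta$.

**Theorem 2** (Explicit bound). Consider the linearized model under Assumption 1. Suppose that $\alpha\sim\mathcal N(0,\lambda)$ is independent of $a-\alpha v$, and that $v^\top w_0\ne0$ almost surely. Then $\eta\lambda<3$ and
$$\lambda^2\le(3-\eta\lambda)\sqrt{\frac{\pi b}{2}}\ \frac{\Gamma}{\eta\rho}.\tag{3}$$

**Remark.** Theorem 2 covers centered Gaussian features with any covariance. Since $\eta\lambda(3-\eta\lambda)\le9/4$, it gives $\lambda^3\le2.83\sqrt b\,\Gamma/(\rho\eta^2)$. Inequality (3) is strictly stronger than (1) whenever $b>81\pi/8\approx31.8$. This includes every batch size in the experiments of Deng and Pang.

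### 3.3 Applying the Theory to SAM Variants and Nonlinear Networks

Lemma 1 concerns only the joint law of $(a,r)$ at one point. It uses neither interpolation nor the way in which the point was reached.

**Adaptive radii.** Suppose that $\rho_t\ge\rho_0$ is chosen before batch $t$ is drawn, as in TLC-SAM (Deng and Pang 2026). Conditioning on the past gives Theorem 1 with $\rho_0$ in place of $\rho$.

**Momentum.** Let $w_{t+1}=w_t-\eta D_t+\omega(w_t-w_{t-1})$ with $0\le\omega\le1$, and write $g_t=\nabla\mathcal L(w_t)$. Then $\eta GD_t=(1+\omega)g_t-g_{t+1}-\omega g_{t-1}$. The proof of Theorem 1 gives (2) with $3\Gamma/2$ in place of $\Gamma$.

**Nonlinear networks.** The linearization can be replaced by an error term.

**Corollary 1.** Let $w$ be a $(\mu,K)$-decoupled point of a twice continuously differentiable model, with features $a_i$ evaluated at $w$. Take a ball centered at $w$, of radius at least $\rho$, that contains every possible $w^+$. Suppose that $\|\nabla^2\ell_i-a_ia_i^\top\|\le\varepsilon$ on this ball for every sample. Then $|\lambda_{\max}(\nabla^2\mathcal L(w))-\lambda|\le\varepsilon$ and
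$$c\,\eta\rho\sqrt{\lambda^3\Lambda/b}\le(1+\eta\lambda)\|\nabla\mathcal L(w)\|+\mathbb E\|\nabla\mathcal L(w^+)\|+\varepsilon\big(\eta\rho\lambda+\mathbb E\|w^+-w\|\big).$$

*Proof.* The first claim is Weyl's inequality. Integrating the Hessian along segments gives
$$\|w^+-w+\eta D\|\le\eta\rho\varepsilon,\qquad \|\nabla\mathcal L(w^+)-g-G(w^+-w)\|\le\varepsilon\|w^+-w\|.$$
Hence $\eta\|GD\|\le\|\nabla\mathcal L(w^+)-g\|+\varepsilon(\eta\rho\lambda+\|w^+-w\|)$. Take expectations and apply Lemma 1. ∎

**Other losses.** For a loss $\ell(f)$ of a scalar output with $\ell''>0$, such as the logistic loss, put $a=\sqrt{\ell''}\,\nabla f$ and $r=\ell'/\sqrt{\ell''}$. The sample gradient is again $ra$, so Lemma 1 and Corollary 1 hold unchanged.

## 4 An Example Attaining the Bound

**Theorem 3** (Optimality). There is an absolute constant $C_0$ with the following property. Let $b\ge1$ and $\eta,\rho,\lambda>0$ satisfy $\eta\lambda\le10^{-3}$. There is a linear interpolation problem on a finite training set, with top eigenvalue $\lambda$, such that:

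1. Every $w\ne0$ is $(1,2)$-decoupled.
2. From every initial point, $\limsup_{N}\frac1N\sum_{t<N}\mathbb E\|\nabla\mathcal L(w_t)\|\le C_0\eta\rho\lambda^2/\sqrt b$.
3. For a suitable random initial point, $v^\top w_t\neq0$ almost surely for all $t$, and Assumption 1 holds with $\Gamma=C_0\eta\rho\lambda^2/\sqrt b$.

The same statements hold for a population of Gaussian features.

**Remark.** Fix $\mu\le1$ and $K\ge2$. Given any $b,\eta,\rho,\Gamma$, apply Theorem 3 with $\lambda=\min\{10^{-3}/\eta,\ b^{1/4}\sqrt{\Gamma/(C_0\eta\rho)}\}$. Together with (2), this shows that the largest sharpness compatible with the hypotheses of Theorem 1 is
$$\Theta\Big(\min\Big\{\frac1\eta,\ b^{1/4}\sqrt{\frac{\Gamma}{\eta\rho}}\Big\}\Big)$$
for all values of the four quantities. In particular, the full-batch relation $\lambda^2=O(\Gamma/(\eta\rho))$ fails for mini-batches.

The example has one sharp direction and many flat ones, whose number grows with $b$. The flat directions contribute little to the full gradient, but they dominate the mini-batch gradient norm. The normalization then damps the sharp coordinate, which only fluctuates at scale $\eta\rho\lambda/\sqrt b$.

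## 5 Conclusions

We determined, up to constants, how sharp a minimum can be when mini-batch SAM maintains a given gradient norm near it. The optimal bound scales as $b^{1/4}(\Gamma/\eta\rho)^{1/2}$, so the learning rate and the radius enter through their product. Our results concern scalar outputs, and for nonlinear networks decoupling remains a hypothesis. Vector outputs and the best constant in (2) are left open.

## Supplementary Material

Notation introduced inside a proof is local to that proof.

### A Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Replacing $(a,r,\rho)$ by $(a/\sqrt\lambda,\ r/\sigma,\ \rho\sqrt\lambda/\sigma)$ divides both sides by $\sigma\lambda^{3/2}$. We may therefore assume $\lambda=\sigma=1$. Then $\Lambda\ge1$, and $\mathbb E|r\,y^\top a|\le1$ whenever $\|y\|\le1$. In particular, $\|g\|\le1$. The symbols $\lesssim,\gtrsim$ hide factors polynomial in $K$ and $1/\mu$.

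*Step 1: moments.* Put
$$s=a^\top g,\qquad \phi=\theta(rGa+sa)+\frac{\|a\|^2}{b}\,ra .$$
For a fixed $y$ with $\|y\|\le1$, let $\phi_y=y^\top\phi$ and
$$Q=y^\top G_Bg_B=\frac1{b^2}\sum_{i,j}h_{ij},\qquad h_{ij}=(y^\top a_i)(a_i^\top a_j)r_j .$$
Separating the diagonal and off-diagonal terms gives
$$\mathbb E[Q\mid\text{sample }i]-\mathbb EQ=\frac{\phi_y(i)-\mathbb E\phi_y}{b},\qquad \mathbb EQ=\mathbb E\phi_y-\theta y^\top Gg.\tag{4}$$
Hölder's inequality and Definition 1 give
$$\|\phi_y\|_2\le2\theta K^2+K^4\frac{\operatorname{Tr}G}{b}\le2K^4\Lambda,\qquad \mathbb Eh_{12}^2\le K^4\,\mathbb E[(y^\top a)^2\|a\|^2]\le K^8\operatorname{Tr}G.$$
In the orthogonal decomposition of Hoeffding (1948), $Q-\mathbb EQ$ is the sum of the $b$ one-sample terms in (4) and the doubly centered versions of $(h_{ij}+h_{ji})/b^2$ for $i<j$. Hence
$$\operatorname{Var}Q\le\frac{\|\phi_y\|_2^2}{b}+\frac{2\,\mathbb Eh_{12}^2}{b^2}\le S^2,\qquad S:=\frac{3K^4\Lambda}{\sqrt b}.$$
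We also have $\mathbb E\|g_B\|^2=\theta\|g\|^2+\mathbb E[r^2\|a\|^2]/b\le K^4\Lambda$.

*Step 2: handling the normalization.* Let $\chi$ be a function of one sample with $\|\chi\|_4\le K^2$ and $\operatorname{Cov}(\chi,\phi_y)\gtrsim\Lambda$. Define
$$T=b^{-1/2}\sum_{i\in B}(\chi_i-\mathbb E\chi),\qquad Z=|y^\top G_Bu|\,\mathbf 1\{TQ>0\}.$$
We claim that
$$\mathbb EZ\gtrsim\sqrt{\Lambda/b}.\tag{5}$$

Independence gives $\mathbb ET^4\le3\,\mathbb E(\chi-\mathbb E\chi)^4\lesssim1$. By (4),
$$\mathbb E[TQ]=b^{-1/2}\operatorname{Cov}(\chi,\phi_y)\gtrsim S.$$
Since $\mathbb E[TQ]\le\|T\|_2S$, we get $\|T\|_2\gtrsim1$, and therefore $\mathbb E|T|\ge\|T\|_2^3/\|T\|_4^2\gtrsim1$.

Let $J=\mathbb E(TQ)_+$, so that $J\gtrsim S$. Because $T$ is centered, we also have $J\ge\frac12|\mathbb EQ|\,\mathbb E|T|-\|T\|_2S$. These two bounds give $\|Q\|_2\le|\mathbb EQ|+S\lesssim J$.

Finally, $(TQ)_+=Z^{1/4}\|g_B\|^{1/4}|Q|^{3/4}|T|$. Hölder's inequality with exponents $4,8,8/3,4$ yields
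$$J^4\le\mathbb EZ\cdot(\mathbb E\|g_B\|^2)^{1/2}\,\|Q\|_2^3\,\|T\|_4^4\lesssim\mathbb EZ\cdot\sqrt\Lambda\,J^3 .$$
Together with $J\gtrsim S$, this proves (5).

*Step 3: the case $\|g\|\le\epsilon:=\mu/(6K^4)$.* Take $y=v$ and $\chi=r\alpha$. Since $\phi_v=qr\alpha+\theta s\alpha$ and $\mathbb E\chi=v^\top g$,
$$\operatorname{Cov}(\chi,\phi_v)\ge\mu\Lambda-K^4\|g\|-2K^4\Lambda\|g\|\ge\mu\Lambda/2 .$$
Moreover, $v^\top GD-v^\top g=T/\sqrt b+\rho\,v^\top G_Bu$. The two terms on the right have the same sign when $TQ>0$. Thus $\mathbb E\|GD\|+\|g\|\ge\rho\,\mathbb EZ$, and (5) proves the lemma in this case.

*Step 4: a good direction when $\|g\|>\epsilon$.* Now the two terms of $\phi_v$ may cancel, so we look for another direction. Put
$$\psi=\phi-\theta Gg,\qquad m=\max_{\|z\|\le1}\mathbb E|z^\top G\psi|.$$
We show that $m\gtrsim\Lambda$.

By Cauchy–Schwarz and the bound $\mathbb E[q|r\alpha|^3]\le\|q\|_4\|r\alpha\|_4^3\le K^8\Lambda$, we have $\mathbb E[q|r\alpha|]\ge\mu^2K^{-8}\Lambda$. The choice $z=v$ therefore gives
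$$m\ge\mu^2K^{-8}\Lambda-2\theta .$$
It remains to show $m\gtrsim\theta$, and for this we may assume $\theta>0$.

Let $\delta=\epsilon^6/(16K^4)$. Write $g=h+l$, where $h$ is the projection of $g$ onto the eigenspaces of $G$ with eigenvalue at least $\delta$. Then
$$\|l\|^2=\mathbb E[r\,a^\top l]\le\mathbb E|r\,a^\top l|\le\sqrt\delta\,\|l\|,$$
so all these quantities are at most $\delta$. With $\xi=ra-g$, it follows that $\mathbb E|l^\top\xi|\le2\delta$ and $\|h\|^2\ge\epsilon^2/2$.

On the event $\Omega=\{rs>0\}$, put $\kappa=s/r+\|a\|^2/(b\theta)\ge s/r>0$. There $\psi/\theta=(G+\kappa I)\xi+\kappa g$, and so
$$\frac1\theta\,h^\top(G+\kappa I)^{-1}\psi\ \ge\ g^\top\xi-l^\top\xi+\frac{rs}{r^2+rs}\,\|h\|^2.\tag{6}$$
Since $\mathbb E[rs]=\|g\|^2$, we have $\mathbb E[rs;\Omega]\ge\|g\|^2$. As $g^\top\xi=rs-\|g\|^2$, this gives $\mathbb E[g^\top\xi;\Omega]\ge0$. By Cauchy–Schwarz, it also gives
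$$\mathbb E\Big[\frac{rs}{r^2+rs};\Omega\Big]\ge\frac{\|g\|^4}{\mathbb E[rs(r^2+rs);\Omega]}\ge\frac{\epsilon^4}{2K^4}.$$
The integral over $\Omega$ of the right side of (6) is thus at least $\epsilon^6/(4K^4)-2\delta=2\delta$.

For the left side, write
$$(G+\kappa I)^{-1}h=\int_0^\infty e^{-t\kappa}\,Gz_t\,dt,\qquad z_t=G^\dagger e^{-tG}h .$$
The vectors $z_t$ are deterministic and satisfy $\|z_t\|\le e^{-t\delta}/\delta$. Since $e^{-t\kappa}\le1$, the integral over $\Omega$ of the left side of (6) is at most $m/(\theta\delta^2)$. Hence $m\ge2\delta^3\theta$, and so $m\gtrsim\Lambda$.

*Step 5: conclusion when $\|g\|>\epsilon$.* Let $z$ attain $m$, and take $y=Gz$. By (4), $y^\top\psi=(\phi_y-\mathbb E\phi_y)+\mathbb EQ$. One of two alternatives therefore holds.

- If $\mathbb E|\phi_y-\mathbb E\phi_y|\ge m/2$, then (5) applies with $\chi=\operatorname{sign}(\phi_y-\mathbb E\phi_y)$.
- If $|\mathbb EQ|\ge m/2$, then $|\mathbb EQ|\gtrsim\Lambda\gtrsim S$, so $\|Q\|_2\lesssim|\mathbb EQ|$. Cauchy–Schwarz gives $(\mathbb EQ)^2\le\mathbb E|y^\top G_Bu|\cdot\mathbb E[|Q|\,\|g_B\|]$. Hence $\mathbb E|y^\top G_Bu|\gtrsim|\mathbb EQ|/\sqrt\Lambda\gtrsim\sqrt\Lambda$.

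In both cases $\mathbb E|y^\top G_Bu|\gtrsim\sqrt{\Lambda/b}$. The lemma follows from
$$\rho\,\mathbb E|y^\top G_Bu|\le\mathbb E|y^\top D|+\mathbb E|y^\top g_B|\le\mathbb E\|GD\|+1\le\mathbb E\|GD\|+\|g\|/\epsilon.\qquad∎$$

**Proof of Theorem 1.** In the linearized model, $\eta GD_t=g_t-g_{t+1}$. Whenever $w_t$ is decoupled, Lemma 1 and $\eta\lambda\le2$ give
$$c\,\eta\rho\sqrt{\lambda^3\Lambda/b}\le3\|g_t\|+\mathbb E\big[\|g_{t+1}\|\,\big|\,w_t\big].$$
This event has probability at least $1/2$. Taking expectations shows that the left side is at most $8\Gamma$. ∎

### B Proof of Theorem 2

Write $w=xv+z$ and $a_i=\alpha_iv+a_i'$ with $z,a_i'\perp v$. We first show that, for $x\ne0$,
$$\mathbb E|x^+|+\frac{1-\eta\lambda}{2}\,|x|\ \ge\ \frac{\eta\rho\lambda}{\sqrt{2\pi b}}.\tag{7}$$
The update is odd in $w$, so we may assume $x>0$.

Condition on the vectors $a_i'$. Let $\boldsymbol\alpha=(\alpha_i)_i$, $R=\|\boldsymbol\alpha\|$, $\mathbf y=(z^\top a_i')_i$ and $M=(a_i'^\top a_j')_{ij}$. Let $\mathbf e=\mathbf y/\|\mathbf y\|$, or any fixed unit vector if $\mathbf y=0$. Put $\xi=\boldsymbol\alpha^\top\mathbf e$ and $k=\mathbf e^\top M\mathbf e\ge0$. Then
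$$x^+=x-\eta X-\eta\rho Y(x),\qquad X=v^\top g_B=\frac{R^2x+\xi\|\mathbf y\|}{b},\qquad Y(x)=v^\top G_Bu .$$

We claim that $\mathbb E[Y(x)\mid\xi,R]\ge\xi R/b$ on $\{\xi>0\}$. If $\mathbf y=0$, this holds because $Y(x)=\|G_Bv\|\ge R^2/b$.

If $\mathbf y\neq0$, note that $Y(x)$ is a subgradient of the convex function $x\mapsto\|G_B(xv+z)\|$. Therefore
$$Y(x)\ge Y(0)=\frac{R^2\xi+\boldsymbol\alpha^\top M\mathbf e}{b\sqrt{\xi^2+k}}.$$
Rotation invariance gives $\mathbb E[\boldsymbol\alpha\mid\xi,R]=\xi\mathbf e$. For $0<\xi\le R$ we obtain
$$\mathbb E[Y(0)\mid\xi,R]=\frac{\xi(R^2+k)}{b\sqrt{\xi^2+k}}\ge\frac{\xi R}{b},$$
which proves the claim.

The variables $\xi/R$ and $R$ are independent, and $\mathbb ER^2=b\lambda$. Hence $\mathbb E[X;\xi>0]\ge\lambda x/2$, and
$$\mathbb E[\xi_+R]=\mathbb E\xi_+\cdot\frac{\mathbb ER^2}{\mathbb ER}\ge\sqrt{\frac{\lambda}{2\pi}}\sqrt{b\lambda}.$$
Substituting these bounds into $\mathbb E|x^+|\ge\mathbb E[-x^+;\xi>0]$ proves (7).

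Next, $x^+\neq0$ almost surely. Indeed, $x^+=0$ forces
$$(x-\eta X)^2\|g_B\|^2-\eta^2\rho^2(v^\top G_Bg_B)^2=0 .$$
The left side is a polynomial in $\boldsymbol\alpha$. Both $X$ and $\|G_Bv\|$ tend to zero with $\boldsymbol\alpha$, so the polynomial is positive at every sufficiently small $\boldsymbol\alpha$ with $X\ne0$. Its zero set is therefore null.

Thus (7) applies at every step. Put $m_t=\lambda\,\mathbb E|x_t|=\mathbb E|v^\top\nabla\mathcal L(w_t)|\in[0,\Gamma]$. Averaging (7) over $t<N$ gives
$$\frac{3-\eta\lambda}{2}\cdot\frac1N\sum_{t<N}m_t+\frac\Gamma N\ \ge\ \frac{\eta\rho\lambda^2}{\sqrt{2\pi b}}.$$
Letting $N\to\infty$ yields $\eta\lambda<3$ and (3). ∎

### C Proof of Theorem 3

Measure $a$ in units of $\sqrt\lambda$ and $w$ in units of $\eta\rho\lambda$, and rename $\eta\lambda$ as $\eta$. Gradients are then measured in units of the original $\eta\rho\lambda^2$, and the update becomes
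$$w^+=w-\delta,\qquad\delta=\eta g_B+G_Bu,\qquad\eta\le10^{-3}.$$
Below, $C$ denotes absolute constants.

**Construction.** Let $\tau\in[100,101]$, $d=10^7b^3$ and $\beta=b\tau/d<b^{-2}$. Take $a=(\alpha,\sqrt\beta\,\zeta)\in\mathbb R^{1+d}$. The coordinates of $(\alpha,\zeta)$ are independent uniform signs for the finite training set, and independent standard Gaussians for the population.

Then $H=\operatorname{diag}(1,\beta I_d)$. Write $w=xv+z$ with $z\perp v$, and put $V=\beta\|z\|^2$, so that $\sigma^2=x^2+V$.

Linear forms in $a$ have at most Gaussian even moments. With Minkowski's inequality for $\|a\|^2$, this gives condition 2 of Definition 1 with $K=105^{1/8}<2$. By symmetry, independence and Jensen's inequality, $\mathbb E[r^2\alpha^2]\ge\sigma^2$ and $\mathbb E[\|a\|^2r^2\alpha^2]\ge\sigma^2\operatorname{Tr}H$. This proves statement 1. The fourth-moment bound also gives, for every $y$,
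$$\mathbb E\|G_By\|^2\le(1+3\operatorname{Tr}H/b)\,y^\top Hy\le4\tau\,y^\top Hy.\tag{8}$$

Let $\hat\alpha=(\alpha_i/\sqrt b)_i$, $\hat r=(r_i/\sqrt b)_i$, and
$$M=(a_i^\top a_j/b)_{ij}=\hat\alpha\hat\alpha^\top+\tau I+\Xi,\qquad\mathbb E\|\Xi\|_F^2\le\frac{2\tau^2b^2}{d}\le\frac1{400b}.$$
The matrices $M$ and $G_B$ have the same nonzero eigenvalues. Moreover, $\|g_B\|^2=\hat r^\top M\hat r$ and $v^\top G_Bg_B=\hat\alpha^\top M\hat r$.

Fix a square-integrable initial point. For a function $\varphi\ge0$, define
$$\langle\varphi\rangle=\limsup_{N\to\infty}\ \sup_{t\ge0}\ \frac1N\sum_{k=t}^{t+N-1}\mathbb E\varphi(w_k).$$
We derive three drift inequalities for $w\ne0$ and telescope them. They hold trivially at the fixed point $w=0$, where we set $x^2/\sigma=0$.

*Step 1: the residual is bounded.* We have $\mathbb E\|\hat r\|\ge\mathbb E|r|\ge\sigma/\sqrt3$, and $\|g_B\|\ge\|\hat r\|$ when $\|\Xi\|\le1$. By Cauchy–Schwarz,
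$$\mathbb E\|g_B\|\ge\sigma/\sqrt3-\sigma/20\ge\sigma/2.$$
By (8), $\mathbb E\|\delta\|^2\le8\tau\eta^2\sigma^2+2\,\mathbb E\|M\|^2\le\eta\sigma^2+C$. Since $w^\top\delta=\eta\|\hat r\|^2+\|g_B\|$,
$$\mathbb E\|w^+\|^2\le\|w\|^2-\sigma-\eta\sigma^2+C .$$
As $\sigma^2\ge\beta\|w\|^2$, it follows that
$$\sup_t\mathbb E\|w_t\|^2<\infty,\qquad\langle\sigma+\eta\sigma^2\rangle\le C.\tag{9}$$

*Step 2: the flat directions rarely have a small residual.* Let
$$\Omega=\{\hat r\ne0,\ \|\Xi\|\le1,\ \|\hat\alpha\|^2\le\tau/2\}.$$
Since $\mathbb P(r\ne0)\ge\sigma^4/\mathbb Er^4\ge1/3$, we have $\mathbb P(\Omega)\ge\frac13-\frac1{400}-\frac1{50}\ge\frac14$.

On $\Omega$, the vector $u$ is a unit vector in the range of $G_B$, and $g_B^\top G_Bu\ge0$. Thus $\|\delta\|\ge\|G_Bu\|\ge\tau-1$. Write $\delta=b^{-1/2}\sum_i p_ia_i$. Then $\|\delta\|^2=p^\top Mp$, and the part of $\delta$ orthogonal to $v$ has squared norm $p^\top(\tau I+\Xi)p$. On $\Omega$ we have $M\preceq2(\tau I+\Xi)$, so this squared norm is at least $(\tau-1)^2/2\ge0.4\tau^2$. Therefore
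$$V^+\ge V+\beta\Delta,\qquad\Delta:=0.4\tau^2\mathbf 1_\Omega-2\eta z^\top g_B-2\|G_Bz\| .$$
By (8), whenever $V\le4\tau$,
$$\mathbb E\Delta\ge0.1\tau^2-2\eta V-4\sqrt{\tau V}\ge1.$$
For every $V$, inequality (8) and $\mathbb E(z^\top g_B)^2\le3V\sigma^2$ give $\mathbb E\Delta^2\le C(1+V)(1+\eta\sigma^2)$.

Let $F(V)=(4\tau-V)_+^2$, which is nonincreasing with a $2$-Lipschitz derivative. For $V\le8\tau$, use $F(V^+)\le F(V)+\beta F'(V)\Delta+\beta^2\Delta^2$. For $V>8\tau$, use $F(V^+)\le16\tau^2\mathbf 1\{\beta|\Delta|\ge V/2\}$ and Chebyshev's inequality. With $A=\{w\neq0:V\le2\tau\}$, both cases give
$$\mathbb EF(V^+)\le F(V)-\beta\mathbf 1_A+C\beta^2(1+\eta\sigma^2).$$
By (9), we conclude that
$$\langle\mathbf 1_A\rangle\le C\beta\le C/b.\tag{10}$$

*Step 3: the sharp coordinate contracts.* Put $X=\hat\alpha^\top\hat r$, $Y=v^\top G_Bu$, and
$$\gamma=\frac{1+\tau}{\sqrt{x^2+\tau\sigma^2}},\qquad R=\frac{|X-x|}{\sigma}+\Big|\frac{\|\hat r\|^2}{\sigma^2}-1\Big|+\big|\|\hat\alpha\|^2-1\big|+\|\Xi\| .$$
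The first three terms of $R$ are deviations of sample means from their expectations, so $\mathbb ER^2\le C/b$.

We claim that $|Y-\gamma x|\le CR$. If $R>1/2$, this follows from $|Y|\le\|M\|\le1+\tau+R$ and $\gamma|x|\le C$. If $R\le1/2$, write
$$Y=\frac{\big[(\|\hat\alpha\|^2+\tau)X+\hat\alpha^\top\Xi\hat r\big]/\sigma}{\sqrt{\big[X^2+\tau\|\hat r\|^2+\hat r^\top\Xi\hat r\big]/\sigma^2}}.$$
The numerator is within $CR$ of $(1+\tau)x/\sigma$. The radicand is at least $1$ and within $CR$ of $x^2/\sigma^2+\tau$. This proves the claim.

Now
$$x^+=(1-\eta-\gamma)x-\eta(X-x)-(Y-\gamma x),$$
where $X-x$ is centered with variance at most $3\sigma^2/b$.

If $w\notin A$, then $\sigma^2>2\tau$, so $1/\sigma\le\gamma\le0.72$ and $(1-\eta-\gamma)^2\le1-1/\sigma$. In this case
$$\mathbb E(x^+)^2\le x^2-\frac{x^2}{\sigma}+\frac{C|x|}{\sqrt b}+\frac{C(1+\eta\sigma^2)}{b}.$$
The same bound holds if $w\in A$ and $\sigma^2>2\tau$. If $\sigma^2\le2\tau$, then $w\in A$, and both $\mathbb E(x^+)^2$ and $x^2/\sigma$ are at most $C$. Using $C|x|/\sqrt b\le x^2/(2\sigma)+C^2\sigma/(2b)$, we obtain in all cases
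$$\mathbb E(x^+)^2\le x^2-\frac{x^2}{2\sigma}+\frac Cb(1+\sigma+\eta\sigma^2)+C\mathbf 1_A .$$
By (9) and (10), $\langle x^2/\sigma\rangle\le C/b$. Since
$$\|Hw\|\le|x|+\sqrt\beta\,\sigma\le\sqrt b\,\frac{x^2}{\sigma}+\frac{2\sigma}{\sqrt b},$$
we get $\langle\|Hw\|\rangle\le C/\sqrt b$. This proves statement 2.

*Step 4: a bound at every step.* Start from a standard Gaussian vector, run SAM for a uniformly random number of steps in $\{0,\dots,N-1\}$, and call the result $w_0$. For large $N$, the definition of $\langle\cdot\rangle$ gives $\mathbb E\|Hw_t\|\le2C/\sqrt b$ for every $t$.

It remains to check that $x_t\ne0$ almost surely. For Gaussian features this was shown in Section B.

For sign features there are finitely many batches. For each of them, $\det(I-\eta M)$ is a polynomial in $\tau$ that equals $1-\eta$ at $\tau=0$. We can therefore choose $\tau\in[100,101]$ so that every $I-\eta G_B$ is invertible.

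Off the null set $\ker G_B$, the map $w\mapsto G_Bu$ is smooth and homogeneous of degree zero. Let $J(w)$ be its Jacobian. The Jacobian of the update at $sw$, for $s>0$, is $I-\eta G_B-J(w)/s$, which is singular for only finitely many $s$. The update is thus a local diffeomorphism almost everywhere, so preimages of null sets are null. Every $w_t$ therefore has a density, which proves statement 3. ∎
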